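# Exact almost sure and almost complete minimax rates for functional expectile regression at a point, and the price of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a conditional expectile of fixed order at a fixed point of a semi-metric space from i.i.d. data. The small ball probabilities of the predictor are only assumed to be positive and to tend to zero. Near the point, the expectile has a given modulus of continuity and the response has a bounded conditional second moment. We determine the best almost complete rate and the best almost sure rate that any estimator can achieve, each with its exact constant. Both are attained by kernel type estimators with a robustified score. The first rate contains a logarithm and the second only an iterated logarithm. For almost complete convergence, we also show that adaptation to an unknown modulus costs exactly a factor four in the sample size.

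*Keywords:* Expectiles, Functional data, Almost complete convergence, Iterated logarithm, Exact minimax constant, Adaptive estimation.

## 1. Introduction

Expectiles, introduced by Newey and Powell [18], minimize an asymmetric quadratic loss and are widely used to measure risk. Mohammedi, Bouzebda and Laksaci [17] studied a kernel estimator of the conditional expectile $\theta(p;x)$ when the predictor $X$ lies in a semi-metric space $(\mathcal F,d)$. Put $\phi_x(h)=\mathbb P(d(x,X)\le h)$. Their first main result (Theorem 1 with Proposition 1) assumes a Hölder condition of some order $\beta$, bounded conditional moments of all orders, and $n\phi_x(h_n)/\log n\to\infty$. It states that the estimator converges almost completely and that its estimating function converges at the rate

$$h_n^{\beta}+\sqrt{\frac{\log n}{n\phi_x(h_n)}}.\tag{1}$$

Upper bounds of this kind, with unspecified constants, have since been obtained for dependent data [2], nearest neighbors [1] and local linear fits [14]. For functional mean regression, minimax and adaptive rates for the risk are studied in [5, 15, 16]. In finite dimension, particular kernel estimators are known to converge almost surely with $\log\log n$ in place of $\log n$ [7, 11].

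These results do not identify the smallest almost complete or almost sure error that an estimator can guarantee. The choice of the bandwidth is also left open in [17]. We treat both questions for every modulus of continuity $\omega$ and every design with $0<\phi_x(h)\to0$, assuming only two conditional moments. Let

$$I(r)=\mathbb E\big(r-\omega(d(x,X))\big)_+^2,$$

and let $\sigma^2$ be the variance parameter defined in Section 2. For i.i.d. data and fixed $p$ and $x$, the optimal error $r$ is given, up to a factor arbitrarily close to one, by the following equations.

| Mode of convergence | Modulus | Equation |
|---|---|---|
| almost sure | known | $nI(r)=2\sigma^2\log\log(1/r)$ |
| almost complete | known | $nI(r)=2\sigma^2\log n$ |
| almost complete | unknown | $nI(r)=8\sigma^2\log n$ |

Each lower bound is realized by one distribution that does not change with $n$. To our knowledge, these statements are new even for mean regression on the real line.

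Several ingredients are borrowed. The weights $(r-\omega)_+$ come from minimax linear estimation and optimal recovery [6, 19]. In regression on an interval, Korostelev [12] obtained the exact minimax exponent of large deviation probabilities, and Lepski and Spokoiny [13] obtained exact adaptive constants for pointwise risks in white noise. These are the closest results that we know. The robust score is Catoni's [4], and its use in a supermartingale appears in [20]. Iterated logarithm lower bounds for sequential parametric problems are due to Farrell [9]; see also [8]. Lower bounds for a fixed distribution are in the spirit of [3]. Our adaptive rule is a variant of Lepski's method and of the interval rule of [10].

Section 2 presents the model and the estimators, and Section 3 the results. Section 4 computes the rates in two examples, and Section 5 concludes. The proofs are in Section 6, and the classical tools they use are recalled in the Appendix.

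## 2. Model and estimators

### 2.1. The conditional expectile

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$. Fix $p\in(0,1)$ and $x\in\mathcal F$, with $d(x,\cdot)$ measurable. Let $F(\cdot\mid y)$ be the conditional distribution function of $Y$ given $X=y$. Put

$$\psi(u)=pu_+-(1-p)(-u)_+,\qquad \Lambda(t;y)=p+(1-2p)F(t\mid y).$$

The expectile $\theta(p;y)$ is the unique zero of $\Psi(t;y)=\mathbb E[\psi(Y-t)\mid X=y]$, and

$$\Psi(t;y)=-\int_{\theta(p;y)}^t\Lambda(s;y)\,ds.\tag{2}$$

We write $\theta=\theta(p;x)$.

### 2.2. Nonparametric estimation of the conditional expectile

A *modulus* is a nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=\omega(0+)=0$ and $\omega(h)>0$ for $h>0$. Given a modulus and constants $v,D>0$, set

$$\sigma^2=v/D^2,\qquad \omega_y=\omega(d(x,y)),\qquad w_r(y)=(r-\omega_y)_+,\qquad W_n(r)=\sum_{i=1}^nw_r^2(X_i).$$

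Let $\chi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$. For a weight function $w\ge0$, let $\widehat\theta_n[w]$ be the unique zero of

$$S_n(t)=\sum_{i=1}^n\chi\Big(\frac Dv\,w(X_i)\,\psi(Y_i-t)\Big),\tag{3}$$

or $0$ if all weights vanish. With $\chi$ replaced by the identity and $w$ proportional to $K(d(x,\cdot)/h)$, this is the estimator of [17]. For $\omega(h)=Lh^\beta$, the weight $w_r$ corresponds to $K(s)=(1-s^\beta)_+$ and $h=(r/L)^{1/\beta}$.

Let $r_j=\exp(-j/\log j)$ for $j\ge3$. We define two estimators of the form $\widehat\theta_n[w_{r_{\hat\jmath}}]$.

- For $\widehat\theta_n^{\rm co}$, the index $\hat\jmath$ is the largest $j$ with $W_n(r_j)\ge2\sigma^2\log n$.
- For $\widehat\theta_n^{\rm as}$, it is the largest $j$ with $W_n(r_j)\ge2\sigma^2\log j$.

If there is no such $j$, take $\hat\jmath=3$. Neither estimator uses the law of $X$.

### 2.3. Hypotheses and notation

Throughout, the law of $X$ is fixed and satisfies

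**(H0)** $\phi_x(h)>0$ for $h>0$, and $\phi_x(h)\to0$ as $h\to0$.

We take $D=1/2$ if $p=1/2$, and $\min(p,1-p)\le D<\max(p,1-p)$ otherwise. The class $\mathcal P(\omega,v,D)$ consists of the models such that

**(H1)** $|\theta(p;y)-\theta|\le\omega_y$ for all $y$ in some ball around $x$;

**(H2)** $\limsup_{y\to x}\mathbb E[\psi^2(Y-\theta)\mid X=y]\le v$;

**(H3)** $\liminf_{(t,y)\to(\theta,x)}\Lambda(t;y)\ge D$.

These limits are taken over shrinking balls, centers included.

The function $I(r)=\mathbb Ew_r^2(X)$ is continuous and increases strictly from $0$ to $\infty$. Since $w_{\lambda r}\ge\lambda w_r$ for $\lambda\ge1$,

$$I(\lambda r)\ge\lambda^2I(r),\qquad\lambda\ge1.\tag{4}$$

Put $\ell(r)=\log\log(3+1/r)$. For $n\ge3$, define three sequences decreasing to zero by

$$nI(\rho_n^{\rm co})=2\sigma^2\log n,\qquad nI(\rho_n^{\rm as})=2\sigma^2\ell(\rho_n^{\rm as}),\qquad nI(\rho_n^{\rm ad})=8\sigma^2\log n.$$

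As usual, $Z_n=O_{a.co.}(z_n)$ means that $\sum_n\mathbb P(|Z_n|>Cz_n)<\infty$ for some $C$.

**Some comments.**

- (H0) is the small ball condition (A3) of [17].
- By (2), condition (A1) of [17] implies (H1) with $\omega(h)=Lh^{\min(k_1,k_2)}$ for some $L$. Mere continuity of $\theta(p;\cdot)$ at $x$ gives (H1) for some modulus.
- (H3) always holds with $D=\min(p,1-p)$, so its only role is to fix the constant. If the functions in (H2) and (H3) are continuous at $x$ and $(\theta,x)$, with values $v$ and $D$, then $\sigma^2$ is the factor $\gamma_p/\Lambda_p^2$ in the limiting variance of [17, Theorem 2].

## 3. Main results

### 3.1. Known modulus

We begin with a deviation bound that holds for all sample sizes simultaneously.

**Proposition 1.** *Fix a model in $\mathcal P(\omega,v,D)$ and $\varepsilon>0$. For all sufficiently small $r$, all measurable $w$ with $0\le w\le w_r$, and all $u>0$,*

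$$\mathbb P\Big(\exists n:\ \sum_{i\le n}w^2(X_i)\ge2\sigma^2u\ \text{ and }\ |\widehat\theta_n[w]-\theta|>(1+\varepsilon)r\Big)\le2e^{-(1+\varepsilon)u}.$$

**Theorem 1.** *Under (H0), for every model in $\mathcal P(\omega,v,D)$ and every $c>1$,*

$$\sum_n\mathbb P\big(|\widehat\theta_n^{\rm co}-\theta|>c\rho_n^{\rm co}\big)<\infty,\qquad\limsup_{n\to\infty}\frac{|\widehat\theta_n^{\rm as}-\theta|}{\rho_n^{\rm as}}\le1\quad a.s.$$

*If $\mathbb E[e^{a|Y|}\mid X=y]$ is bounded near $x$ for some $a>0$, then this result and Proposition 1 also hold with $\chi$ replaced by the identity.*

**Theorem 2.** *Assume (H0). Let $0<c<1$, and let $T_n$ be any sequence of estimators, possibly depending on $\omega$, $v$, $D$ and the law of $X$.*

*(i) There is a model in $\mathcal P(\omega,v,D)$ for which $\sum_n\mathbb P(|T_n-\theta|>c\rho_n^{\rm co})=\infty$.*

*(ii) There is a model in $\mathcal P(\omega,v,D)$ for which $\limsup_n|T_n-\theta|/\rho_n^{\rm as}\ge c$ almost surely.*

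**Remark 1.** Proposition 1 contains the bound (1). Let $K$ be supported on $[0,1]$ with $0<C_4\le K\le C_5$ there. Let $h_n\to0$ and $n\phi_x(h_n)/\log n\to\infty$. Take

$$s_n=\frac{2\sigma C_5}{C_4}\sqrt{\frac{\log n}{n\phi_x(h_n)}},\qquad w=\frac{s_n}{C_5}K\Big(\frac{d(x,\cdot)}{h_n}\Big),\qquad r=\omega(h_n)+s_n,\qquad u=\log n.$$

Outside events of summable probability, the ball of radius $h_n$ contains at least $n\phi_x(h_n)/2$ observations. Hence $\widehat\theta_n[w]-\theta=O_{a.co.}(\omega(h_n)+s_n)$, with two moments only.

### 3.2. Unknown modulus

Fix an integer $M\ge2$, and put $\delta=1/M$ and $u_n=(1+\delta)\log n$. Let $\widehat v_n>0$ be a statistic, and let $\bar v$ be the smallest integer power of $1+\delta$ that is at least $(1+\delta)\widehat v_n$. Order the sample as $(X_{(i)},Y_{(i)})$ by increasing distance to $x$, breaking ties by index.

Consider all vectors $k=(k_1,\dots,k_M)$ with $n\ge k_1\ge\dots\ge k_M$ and $k_1\ge1$, whose entries lie in $\{0\}\cup\{\lceil(1+\delta)^m\rceil:m=0,1,\dots\}$. For each of them, define

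$$K_i=\#\{l:i\le k_l\},\qquad\kappa_i=\frac{K_i}{\|K\|}\sqrt{\frac{2u_n}{\bar v}},\qquad S^k(t)=\sum_{i=1}^n\chi\big(\kappa_i\psi(Y_{(i)}-t)\big),$$

where $\|K\|^2=\sum_iK_i^2$. The function $S^k$ decreases continuously from $+\infty$ to $-\infty$. Therefore

$$J_k=\{t:|S^k(t)|\le2u_n\}$$

is a nonempty compact interval.

List the vectors by nonincreasing $k_1$. Start from $0$ and, for each $k$ in turn, move to the nearest point of $J_k$. The final point is the estimator $\widetilde\theta_n$. It does not use $\omega$, $D$ or the law of $X$.

**Theorem 3.** *Assume (H0). For every modulus $\omega$ and every model in $\mathcal P(\omega,v,D)$ under which $\widehat v_n\to v$ almost completely,*

$$\sum_n\mathbb P\big(|\widetilde\theta_n-\theta|>(1+1/M)^5\rho_n^{\rm ad}\big)<\infty.$$

If $v$ is known, take $\widehat v_n=v$. Otherwise, Lemma 3 below gives a suitable $\widehat v_n$ when the conditional law is continuous at $x$ in the quadratic Wasserstein distance.

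**Theorem 4.** *Assume (H0) and fix $v$ and $D$. Suppose that $T_n-\theta=O_{a.co.}(\rho_n^{\rm co}(\omega'))$ for every modulus $\omega'$ and every model in $\mathcal P(\omega',v,D)$. Then, for every modulus $\omega$ and every $0<c<1$, there is a model in $\mathcal P(\omega,v,D)$ for which*

$$\sum_n\mathbb P\big(|T_n-\theta|>c\rho_n^{\rm ad}(\omega)\big)=\infty.$$

**Remark 2.** By (4), $\rho_n^{\rm co}\le\rho_n^{\rm ad}\le2\rho_n^{\rm co}$ and $\rho_n^{\rm ad}\sim\rho^{\rm co}_{\lfloor n/4\rfloor}$. Thus $\widetilde\theta_n$, with $\widehat v_n=v$, satisfies the hypothesis of Theorem 4. Since $M$ is arbitrary, adaptation costs exactly a factor four in the sample size.

## 4. On the impact of the small ball probability

Let $\omega(h)=Lh^\beta$.

Suppose first that $\phi_x(h)\sim Ch^\alpha$, as is typical for projection semi-metrics, and put $\nu=\alpha/\beta$. From $I(r)=2\int_0^r(r-s)\,\mathbb P(\omega_X\le s)\,ds$ we obtain

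$$\rho_n^{\rm as}\sim\left(\frac{(\nu+1)(\nu+2)\,\sigma^2L^\nu\log\log n}{Cn}\right)^{\beta/(2\beta+\alpha)}.$$

Replacing $\log\log n$ by $\log n$ gives $\rho_n^{\rm co}$, and replacing it by $4\log n$ gives $\rho_n^{\rm ad}$. Here the optimal almost sure rate is of smaller order than (1), whatever the bandwidth in (1).

Suppose next that $-\log\phi_x(h)\sim Ch^{-\alpha}$. Then $-\log I(r)\sim C(r/L)^{-\alpha/\beta}$, and all three rates are equivalent to $L(C/\log n)^{\beta/\alpha}$. For such designs the mode of convergence and the knowledge of $\omega$ make no difference to first order.

## 5. Conclusion and perspectives

The almost complete bound of [17] has been replaced by exact optimal rates, under a second moment condition and for an arbitrary modulus. The statements hold model by model, for fixed $p$ and $x$. We have not strengthened the central limit theorem or the mixing result of [17]. The exact price of adaptation for almost sure convergence is not determined here.

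## 6. Demonstration of asymptotic results

Chernoff's inequality, applied to $w_r^2(X_i)/r^2\in[0,1]$, gives for each $\varepsilon>0$ a constant $c_\varepsilon>0$ with

$$\mathbb P\big(W_n(r)\le nI(r)/(1+\varepsilon)\big)\le\exp\big(-c_\varepsilon nI(r)/r^2\big).\tag{5}$$

**Proof of Theorem 1.** We use Proposition 1, which is proved next. Fix $\varepsilon>0$. Let $\rho_n$ be the rate under consideration, and let $j(n)$ be the largest $j$ with $r_j\ge(1+\varepsilon)\rho_n$. Since $r_{j+1}/r_j\to1$, we have $j(n)\to\infty$ and $r_{j(n)}\le(1+\varepsilon)^2\rho_n$ for large $n$.

*Almost complete case.* By (4), $nI(r_{j(n)})\ge(1+\varepsilon)^2\,2\sigma^2\log n$. By (5), $\hat\jmath\ge j(n)$ outside events of summable probability. In that case

$$nr_{\hat\jmath}^2\ge W_n(r_{\hat\jmath})\ge2\sigma^2\log n,$$

so $\hat\jmath\le(\log n)^2$ for large $n$. Apply Proposition 1 with $u=\log n$ to every $j$ between $j(n)$ and $(\log n)^2$. The error is at most $(1+\varepsilon)^3\rho_n$ outside a further event of probability at most $2(\log n)^2n^{-1-\varepsilon}$, which is summable.

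*Almost sure case.* Apply Proposition 1 with $r=r_j$ and $u=\log j$. By the Borel–Cantelli lemma, almost surely, for all large $j$ and all $n$,

$$W_n(r_j)\ge2\sigma^2\log j\quad\Longrightarrow\quad|\widehat\theta_n[w_{r_j}]-\theta|\le(1+\varepsilon)r_j.\tag{6}$$

Let $m_j$ be the first $n$ with $(1+\varepsilon)\rho_n\le r_j$. By (4),

$$m_jI(r_j)\ge(1+\varepsilon)^2\,2\sigma^2\ell(r_j),\qquad\text{and}\quad\ell(r_j)\sim\log j.$$

By (5), almost surely $W_{m_j}(r_j)\ge2\sigma^2\log j$ for all large $j$. Since $n\ge m_{j(n)}$, it follows that $\hat\jmath\ge j(n)$ eventually. Then (6) bounds the error by $(1+\varepsilon)^3\rho_n$. As $\varepsilon$ is arbitrary, both claims follow. □

**Lemma 1.** *Fix a model in $\mathcal P(\omega,v,D)$, $v'>v$ and $0<D'<D$. There is $R_0>0$ such that, for $\omega_y\le R\le R_0$ and $\kappa\ge0$,*

$$\mathbb E\big[\exp\{\pm\chi(\kappa\psi(Y-\theta\mp R))\}\mid X=y\big]\le\exp\{-\kappa D'(R-\omega_y)+\kappa^2v'/2\}.$$

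*Under the exponential moment condition of Theorem 1, the same holds for $\kappa\le R_0$ with $\chi$ replaced by the identity.*

**Proof.** Since $\omega$ is positive on $(0,\infty)$, a small $R_0$ forces $y$ to be close to $x$. The function $\psi$ is 1-Lipschitz, so (H2) gives $\mathbb E[\psi^2(Y-\theta\mp R)\mid X=y]\le(v+v')/2$. From (2), (H1) and (H3),

$$\pm\Psi(\theta\pm R;y)\le-D'(R-\omega_y).$$

Because $(1+u+u^2/2)(1-u+u^2/2)\ge1$, we have $e^{\pm\chi(u)}\le1\pm u+u^2/2$ for all real $u$. Take conditional expectations and use $1+z\le e^z$.

For the identity, use $e^u\le1+u+u^2/2+|u|^3e^{|u|}/6$. The last term contributes $O(\kappa^3)$, which is absorbed by $\kappa^2(v'-v)/4$. □

**Proof of Proposition 1.** Put $R=(1+\varepsilon)r$. Choose $v'>v$ and $D'<D$ such that

$$(1+\varepsilon)\frac{D'}D-\frac{v'}{2v}\ge\frac{1+\varepsilon}2.$$

Wherever $w(y)>0$, we have $R-\omega_y\ge(1+\varepsilon)w(y)$. With $\kappa=Dw(y)/v$, the exponent in Lemma 1 is therefore at most $-(1+\varepsilon)w^2(y)/(2\sigma^2)$. Hence the two sequences

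$$\exp\Big\{\pm S_n(\theta\pm R)+\frac{1+\varepsilon}{2\sigma^2}\sum_{i\le n}w^2(X_i)\Big\}$$

are nonnegative supermartingales starting from $1$. Since $S_n$ is decreasing in $t$, one of them reaches $e^{(1+\varepsilon)u}$ on the event in the proposition. Ville's inequality gives the bound. □

**The models used for the lower bounds.** Given $c<1$, choose $0<\eta\le1/20$ with $(1-2\eta)/(1+\eta)^2>c$.

Let $Q$ be a law with one negative atom and one positive atom such that $\int\psi\,dQ=0$. Put $v_Q=\int\psi^2dQ$ and $D_Q=p+(1-2p)Q((-\infty,0])$. The masses determine $D_Q$, and the scale of the atoms then determines $v_Q$. We can therefore arrange that

$$v_Q<v,\qquad D_Q^2/v_Q<(1+\eta)/\sigma^2,$$

and that $D_Q>D$ if $p\ne1/2$. For small $|a|$, define

$$Q_a=(1+\tau(a)\psi)\,Q,\qquad\tau(a)=-\frac{\int\psi(z-a)\,Q(dz)}{\int\psi(z-a)\psi(z)\,Q(dz)}.$$

Then $Q_a$ is a probability measure with expectile $a$. The function $\tau$ is smooth near $0$, with $\tau(0)=0$ and $\tau'(0)=D_Q/v_Q$. The Fisher information at $0$ is thus $D_Q^2/v_Q$. By Taylor's formula, there is $a_0>0$ such that, for $|a|,|a'|\le a_0$,

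$$\Big|\log\frac{dQ_{a'}}{dQ_a}\Big|\le C|a'-a|,\qquad{\rm KL}(Q_a,Q_{a'})\le\frac{(1+\eta)(a'-a)^2}{2\sigma^2}.\tag{7}$$

For $|f|\le a_0$, let $\mathbb P_f$ be the model in which $Y$ has law $Q_{f(y)}$ given $X=y$. If $a_0$ is small enough, all these models satisfy (H2) and (H3).

For $j\ge1$, put $a_j=a_0\eta^j$, and let $b_j(y)$ be the length of $(a_{j+1},a_j]\cap(\omega_y,\infty)$. Then

$$0\le b_j\le w_{a_j},\qquad b_j(x)=(1-\eta)a_j,\qquad\sum_j|b_j(x)-b_j(y)|\le\omega_y.$$

Consequently $\mathbb P_f\in\mathcal P(\omega,v,D)$ whenever $f=\sum_je_jb_j$ with $|e_j|\le1$.

Let $\rho_n$ be one of the three rates. Let $n_j$ be the first $n\ge3$ with $\rho_n\le(1+\eta)^2a_j$, and let $N_j$ be the set of integers in $[n_j,(1+\eta)n_j]$. Then $n_j\to\infty$ and

$$(1-2\eta)a_j>c\rho_n\qquad\text{for }n\in N_j.\tag{8}$$

Define $(z_j,g_j)$ as $(\log n_j,b_j)$ for $\rho^{\rm co}$, as $(\log j,b_j)$ for $\rho^{\rm as}$, and as $(\log n_j,b_j/2)$ for $\rho^{\rm ad}$.

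**Lemma 2.** *For all large $j$, all $f$ with $|f|+g_j\le a_0$, and every event $B$ determined by $n\le(1+\eta)n_j$ observations,*

$$\mathbb P_{f+g_j}(B)+\mathbb P_{f-g_j}(B^c)\ge e^{-z_j/(1+\eta)}.$$

**Proof.** We have $\rho_{n_j-1}>(1+\eta)^2a_j$ and $\ell(a_j)\sim\log j$. So (4) and the definition of the rates give

$$n_jI(a_j)\le(1+o(1))\,\frac{2\sigma^2mz_j}{(1+\eta)^4},\tag{9}$$

where $m=4$ for $\rho^{\rm ad}$ and $m=1$ otherwise. In all three cases,

$$z:=\frac{n\,\mathbb Eg_j^2(X)}{2\sigma^2}\le(1+o(1))\frac{z_j}{(1+\eta)^3}.$$

Let $L_\pm$ be the log-likelihood ratios of $\mathbb P_{f\pm g_j}$ to $\mathbb P_f$ for $n$ observations. By (7), under $\mathbb P_f$ they have means at least $-(1+\eta)z$ and variances $O(z)$. By Jensen's inequality, the sum in the lemma is at least

$$\mathbb E_fe^{\min(L_+,L_-)}\ge e^{\mathbb E_f\min(L_+,L_-)}\ge e^{-(1+\eta)z-C'\sqrt z}.$$

Since $z_j\to\infty$, the claim follows. □

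**Proof of Theorem 2.** Let the $e_j$ be independent uniform signs, and let $f=\sum_je_jb_j$.

(i) Put

$$\Sigma_j(e)=\sum_{n\in N_j}\mathbb P_f\big(|T_n-f(x)|>c\rho_n^{\rm co}\big).$$

Let $e'$ be obtained from $e$ by reversing $e_j$. This moves $f(x)$ by $2(1-\eta)a_j$, so by (8) the estimator $T_n$ cannot be within $c\rho_n^{\rm co}$ of both values. For large $j$ and every $e$, Lemma 2 gives

$$\Sigma_j(e)+\Sigma_j(e')\ge\eta n_j\cdot n_j^{-1/(1+\eta)}\ge2.$$

Thus $\Sigma_j(e)\ge1$ with probability at least $1/2$. By the reverse Fatou lemma, some sequence $e$ has $\Sigma_j(e)\ge1$ for infinitely many $j$. For this sequence the series diverges.

(ii) Let $\mathbf P$ be the joint law of the signs and the data. Let $\mathcal H_j$ be generated by $e_1,\dots,e_j$ and the first $n_j$ observations. Define

$$E_j=\Big\{e_j\Big(T_{n_j}-\sum_{i<j}e_ib_i(x)\Big)\le0\Big\}\in\mathcal H_j.$$

On $E_j$, (8) gives

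$$|T_{n_j}-f(x)|\ge b_j(x)-\sum_{i>j}b_i(x)=(1-2\eta)a_j>c\rho^{\rm as}_{n_j}.$$

By Fubini's theorem, it suffices to show that $\mathbf P$-almost surely infinitely many $E_j$ occur.

Let $\mathcal G_j\supset\mathcal H_{j-1}$ be generated by the first $n_{j-1}$ observations and all signs except $e_j$. Let $\xi_j$ be the log-likelihood ratio of $e_j=1$ to $e_j=-1$ for these observations. It is $\mathcal G_j$-measurable. Given $\mathcal G_j$, each value of $e_j$ has probability at least $e^{-|\xi_j|}/2$. Applying Lemma 2 to the next $n_j-n_{j-1}$ observations, we get for large $j$

$$\mathbf P(E_j\mid\mathcal G_j)\ge\tfrac12e^{-|\xi_j|}j^{-1/(1+\eta)}.\tag{10}$$

By (4) and (9), for large $j$,

$$n_{j-1}I(a_j)\le\eta^2n_{j-1}I(a_{j-1})\le2\sigma^2\eta^2\log j.$$

Hence (7) shows that, given all the signs, $\xi_j$ has mean at most $8\eta^2\log j$ in absolute value and variance $O(\log j)$. By Chebyshev's inequality, $\mathbf P(|\xi_j|>9\eta^2\log j)\to0$. The events

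$$G_j=\big\{\mathbf P(|\xi_j|\le9\eta^2\log j\mid\mathcal H_{j-1})\ge1/2\big\}$$

therefore have probability tending to one.

Since $9\eta^2+1/(1+\eta)<1$, (10) yields $\mathbf P(E_j\mid\mathcal H_{j-1})\ge\mathbb 1_{G_j}/j$ for large $j$. Moreover, $(\log J)^{-1}\sum_{j\le J}\mathbb 1_{G_j}/j\to1$ in $L^1$, so the series $\sum_j\mathbb 1_{G_j}/j$ diverges almost surely. Lévy's conditional Borel–Cantelli lemma completes the proof. □

**Proof of Theorem 3.** Put

$$r=\rho_n^{\rm ad},\qquad R=(1+\delta)^5r,\qquad D'=\frac D{1+\delta},\qquad\omega_i=\omega_{X_{(i)}}.$$

Outside events of summable probability, $v<\bar v<(1+\delta)^3v$ and, by (5),

$$W_n(r)\ge8\sigma^2\log n/(1+\delta).\tag{11}$$

There are at most three possible values of $\bar v$ in this range. By a union bound, it suffices to treat each of them as a fixed number.

Call $k$ *local* if $\omega_i<r$ for all $i\le k_1$. Condition on $X_1,\dots,X_n$. Since $\bar v\sum_i\kappa_i^2=2u_n$, Lemma 1 and Markov's inequality show that, for large $n$ and local $k$, each of the two inequalities

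$$\pm S^k(\theta\pm R)<2u_n-D'\sum_i\kappa_i(R-\omega_i)\tag{12}$$

fails with probability at most $e^{-u_n}=n^{-1-\delta}$. There are $O((\log n)^M)$ vectors $k$. So, outside events of summable probability, (12) holds for all local $k$. In particular, every local $J_k$ meets $[\theta-R,\theta+R]$.

We next find a local vector whose interval is contained in $[\theta-R,\theta+R]$. The integers

$$K_i^0=\lceil(r-\omega_i)_+/(\delta r)\rceil\in\{0,\dots,M\}$$

are nonincreasing in $i$. Let $k_l^0=\#\{i:K_i^0\ge l\}$, and round it down to the nearest allowed entry $k_l^*$. Then $k_l^*\ge k_l^0/(1+\delta)$. The vector $k^*$ is local, and its weights satisfy $K_i\le K_i^0$. Using $\|K\|^2=\sum_l(2l-1)k_l^*$ and (11), we get

$$(\delta r)^2\|K\|^2\ge\frac{W_n(r)}{1+\delta}\ge\frac{8\sigma^2u_n}{(1+\delta)^3}.$$

Where $K_i>0$, we have $\delta rK_i\le(1+\delta)r-\omega_i$, and hence $R-\omega_i\ge(1+\delta)^4\delta rK_i$. Since $D\sigma=\sqrt v$,

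$$D'\sum_i\kappa_i(R-\omega_i)\ge D'\sqrt{\frac{2u_n}{\bar v}}\,(1+\delta)^4\,\delta r\|K\|\ge4u_n.$$

By (12), $S^{k^*}(\theta+R)<-2u_n$ and $S^{k^*}(\theta-R)>2u_n$. Thus $J_{k^*}\subset[\theta-R,\theta+R]$.

After the step $k^*$, the current point lies in $[\theta-R,\theta+R]$. Every later vector has $k_1\le k_1^*$, so it is local and its interval meets $[\theta-R,\theta+R]$. Moving to the nearest point of such an interval keeps the point in $[\theta-R,\theta+R]$. Hence $|\widetilde\theta_n-\theta|\le R$. □

**Lemma 3.** *Suppose that $y\mapsto F(\cdot\mid y)$ is continuous at $x$ in the quadratic Wasserstein distance, and that $v=\mathbb E[\psi^2(Y-\theta)\mid X=x]\in(0,\infty)$. Let $m=\lceil\sqrt n\rceil$, let $Z_i$ be $Y_{(i)}$ clipped to $[-\log n,\log n]$, and let $\theta_n^\circ$ be the empirical expectile of $Z_1,\dots,Z_m$. Then (H2) holds, and*

$$\widehat v_n=\frac1n+\frac1m\sum_{i\le m}\psi^2(Z_i-\theta_n^\circ)\longrightarrow v\quad\text{almost completely}.$$

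**Proof.** Hypothesis (H2) follows because $\psi$ is Lipschitz. For each $h>0$, the probabilities $\mathbb P(d(x,X_{(m)})>h)$ are summable by Chernoff's inequality. As $y\to x$ and $n\to\infty$, the law of the clipped response given $X=y$ tends to $F(\cdot\mid x)$ in the Wasserstein distance.

Given the design, apply Hoeffding's inequality to the averages of $\psi(Z_i-t)$, for fixed $t$, and of $\psi^2(Z_i-\theta)$. A deviation of any fixed size has probability at most $2\exp(-c\sqrt n/\log^4n)$. These averages therefore converge almost completely to $\Psi(t;x)$ and to $v$. Taking $t=\theta\pm\varepsilon$ shows that $\theta_n^\circ\to\theta$ almost completely. Finally, replacing $\theta$ by $\theta_n^\circ$ changes the square root of the second average by at most $|\theta_n^\circ-\theta|$. □

**Proof of Theorem 4.** We first construct a modulus $\omega'$ with $\rho_n^{\rm co}(\omega')=o(\rho_n^{\rm co}(\omega))$. By (H0), $q(r)=\mathbb P(\omega_X<r)\to0$ as $r\to0$. Choose $s_k\downarrow0$ with $q(s_k)\le\phi_x(1/k)^2$. Let $\omega'=s_{k+1}^2$ on $(1/(k+1),1/k]$, and $\omega'=s_1^2$ on $(1,\infty)$. For fixed $\varepsilon>0$, large $k$ and $r\in(s_{k+1},s_k]$,

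$$I_{\omega'}(\varepsilon r)\ge(\varepsilon r-r^2)^2\phi_x(1/k)\ge(\varepsilon r-r^2)^2\sqrt{q(r)}\ge r^2q(r)\ge I_\omega(r).$$

So $\omega'$ has the required property.

Now use $n_j$ and $N_j$ associated with $\rho_n^{\rm ad}(\omega)$. We choose $j_1<j_2<\cdots$ inductively, and put $f_0=0$ and $f_k=f_{k-1}+b_{j_k}$. For a candidate index $j$ and $n\in N_j$, let

$$B_{n,j}=\{|T_n-f_{k-1}(x)|\le\eta a_j\}.$$

The function $f_{k-1}$ is constant near $x$, so $\mathbb P_{f_{k-1}}\in\mathcal P(\omega',v,D)$. Also $\rho_n^{\rm co}(\omega')=o(a_j)$ uniformly over $n\in N_j$. The hypothesis on $T_n$ therefore gives

$$\sum_{n\in N_j}\mathbb P_{f_{k-1}}(B_{n,j}^c)\to0\qquad\text{as }j\to\infty.$$

Lemma 2, with midpoint $f_{k-1}+b_j/2$, gives

$$\sum_{n\in N_j}\big[\mathbb P_{f_{k-1}+b_j}(B_{n,j})+\mathbb P_{f_{k-1}}(B_{n,j}^c)\big]\ge\eta\,n_j^{\eta/(1+\eta)}\to\infty.$$

We can thus choose $j_k$ so large that $\sum_{n\in N_{j_k}}\mathbb P_{f_k}(B_{n,j_k})\ge2$. For $k\ge2$ we also require $2Cn_{j_{k-1}}a_{j_k}\le\log2$, with $C$ from (7).

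Let $f=\sum_kb_{j_k}$, so that $\mathbb P_f\in\mathcal P(\omega,v,D)$ and $0\le f-f_k\le a_{j_{k+1}}$. By (7), for $n\in N_{j_k}$ the likelihood ratio of $\mathbb P_f$ to $\mathbb P_{f_k}$ is at least $1/2$. Hence

$$\sum_{n\in N_{j_k}}\mathbb P_f(B_{n,j_k})\ge1\qquad\text{for every }k.$$

On $B_{n,j_k}$, (8) gives $f(x)-T_n\ge(1-2\eta)a_{j_k}>c\rho_n^{\rm ad}$. The series in the theorem therefore diverges. □

## 7. Appendix

**7.1. Ville's inequality.** A nonnegative supermartingale $(Z_n)$ with $Z_0=1$ satisfies $\mathbb P(\sup_nZ_n\ge a)\le1/a$ for $a>0$.

**7.2. Chernoff's and Hoeffding's inequalities.** Let $S$ be a sum of $n$ independent variables with values in $[0,1]$. For $0<a<1$,

$$\mathbb P(S\le(1-a)\mathbb ES)\le e^{-a^2\mathbb ES/2},\qquad\mathbb P(|S-\mathbb ES|\ge na)\le2e^{-2na^2}.$$

**7.3. Lévy's conditional Borel–Cantelli lemma.** If $(\mathcal H_j)$ is a filtration and $E_j\in\mathcal H_j$, then the events $\{E_j\text{ infinitely often}\}$ and $\{\sum_j\mathbb P(E_j\mid\mathcal H_{j-1})=\infty\}$ coincide almost surely.
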